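# Limit Theorems for Network Data with Endogenous Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In network formation models, the set of agents that affects a given observation is itself an outcome. This paper determines how large such endogenous neighborhoods can be before the central limit theorem fails. Agents have independent, heterogeneous characteristics, and each node statistic is computed by an adaptive exploration of the population. Without any geometry, sums of bounded statistics are asymptotically normal if two quantities are uniformly integrable: the size of a neighborhood, and the square of the expected number of neighborhoods that contain a given agent. When neighborhoods are balls in $\mathbb R^d$, half a moment of their volume is enough. Both thresholds are sharp, and both theorems extend to unbounded statistics. An application gives a central limit theorem for strategic network formation that needs no homophily and allows power-law degrees with finite variance.

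## 1 Introduction

Limit theory for dependent data usually starts from a given notion of which observations are close. In network formation no such notion is given. Whether one agent matters for another depends on their characteristics, on the links of third parties and on the way strategic effects propagate. The same random variables determine both the statistic and the extent of its dependence.

A large literature treats locations or the network as fixed. It includes Bolthausen (1982), Jenish and Prucha (2012), Kojevnikov, Marmer and Song (2021) and the metric-free theory of Jiang, Wang, Wu and Xu (2025). Kuersteiner (2019) lets distance be random. He measures sparsity by the sum of the probabilities that other nodes are close to a given node, and uses summability conditions of this kind to study laws of large numbers. His central limit theorem needs in addition a blocking scheme with thin buffers, a rate of decay across the buffers, and convergence of the squared block sums. This leaves open whether summability itself can deliver asymptotic normality.

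The main existing tool for random neighborhoods is stabilization. One branch of that theory assumes that the radius of the neighborhood has an exponential tail or a polynomial tail of high order (Penrose and Yukich, 2005; Lachièze-Rey, Schulte and Yukich, 2019). Leung and Moon (2026) take this route for strategic network formation, with identically distributed agents, Euclidean homophily and exponential stabilization. A second branch assumes that adding or resampling one agent changes the sum by an amount with more than two moments (Penrose and Yukich, 2001; Chatterjee, 2008; Lachièze-Rey, Peccati and Yang, 2022). Li and Lunde (2026) average over a random network in a spatial autoregression, with degrees at least logarithmic in $n$.

This paper gives two sharp results. Theorem 2 shows that summability, in uniformly integrable form, implies the central limit theorem. No metric, exchangeability or rate of decay is required. Theorem 3 shows that in Euclidean space summability is more than is needed. For bounded statistics it suffices that the radius has a moment of order $d/2$. The expected number of neighbors can then diverge, as can the mean square effect of resampling one agent. Neither branch of stabilization theory covers that case. Examples show that the exponents cannot be lowered.

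Several ideas are borrowed. The covariance bound adapts the hybrid argument of O'Donnell, Saks, Schramm and Servedio (2005) for decision trees, whose Poisson version is due to Last, Peccati and Yogeshwaran (2023). Benjamini, Schramm and Wilson (2005) bound variances by the probability that two runs of an algorithm meet, and Example 2 uses their device of following pointers to a cycle. Beck, Impagliazzo and Lovett (2012) prove concentration for decision trees of bounded height from bounds on expected reads. For lattice fields, van den Berg and Steif (1999) use a finite expected coding volume to control covariances. The exponent one half appears in a different problem about finitary codes in Harvey and Peres (2011). To my knowledge, Theorems 2 and 3 are new.

## 2 Endogenous Neighborhoods

Let $\chi=(\chi_1,\dots,\chi_n)$ have independent components with laws $P_1,\dots,P_n$. The variable $\chi_i$ holds the observed and unobserved characteristics $\zeta_i$ of node $i$. Link-specific shocks are included by letting $\chi_i$ also contain independent uniforms $(u_{ij})_{j\ne i}$ and setting $\epsilon_{ij}=u_{ij}+u_{ji}$ modulo one. These shocks are iid uniform and independent of $\zeta$, also conditionally on any single $\chi_j$. All objects may depend on $n$.

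**Definition 1.** An *exploration* asks a sequence of questions. Each question is a pair $(j,A)$, where $j$ is a node not yet found and $A$ is a set of values. If $\chi_j\in A$, the answer is the value $\chi_j$, and $j$ is *found*. Otherwise the answer is "no". The next question and the decision to stop depend only on earlier answers. The list of answers is the *transcript*.

Each node $i$ has an exploration that starts by finding $i$. Its transcript is $\tau_i$, and the set $R_i$ of nodes it finds is the *neighborhood* of $i$. The network statistic $v_i$ is a real function of $\tau_i$. The exploration is only a device for verifying conditions and need not be observed. Write

$$S_n=\sum_{i=1}^n(v_i-Ev_i),\qquad \sigma_n^2=n^{-1}\operatorname{Var}(S_n).$$

**Example 1.** Suppose that the link between $i$ and $j$ is a function of $(\zeta_i,\zeta_j,\epsilon_{ij})$. To *expand* a found node is to ask every unfound node whether it is linked to that node. Expanding $i$ determines its degree, its clustering coefficient and the average characteristics of its peers. Although every node is questioned, $R_i$ contains only $i$ and its partners.

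Let $\chi^{j,x}$ be $\chi$ with $\chi_j$ replaced by $x$. The *exposure* of node $j$ is

$$e_j(x)=\sum_{i=1}^nP\big(j\in R_i(\chi^{j,x})\big),\qquad e_j=e_j(\chi_j)\ge1 .$$

Thus $E|R_i|$ is a row sum of the probabilities that two nodes are close, and $e_j$ is a conditional column sum. The realized number of neighborhoods that contain $j$ can be far more variable than $e_j$.

Let $\chi'$ be an independent copy of $\chi$ and put $\chi^j=\chi^{j,\chi_j'}$. Define

$$U_i=\{j:\ j\in R_i(\chi)\cup R_i(\chi^j)\},\qquad \bar e_j=e_j(\chi_j)+e_j(\chi_j'),\qquad Z_i=\sum_{j\in U_i}\bar e_j .$$

The variable $Z_i$ plays the role of the degree of $i$ in a dependency graph. An array $Y_i$ is called *uniformly integrable* if

$$\lim_{L\to\infty}\limsup_{n\to\infty}\ n^{-1}\sum_{i=1}^nE\big[|Y_i|1\{|Y_i|>L\}\big]=0 .$$

**Assumption A.** The array $(1+v_i^2)Z_i$ is uniformly integrable.

For bounded statistics the assumption has a simple form.

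**Lemma 1.** *The array $Z_i$ is uniformly integrable if and only if $|R_i|$ and $e_j^2$ are. Moreover, $\sum_iEZ_i\le4\sum_jEe_j^2$, and for every integer $m\ge1$,*

$$P(|U_i|\ge4m)\le P(|R_i|>m)+\exp(-m/2).\tag{1}$$

## 3 Laws of Large Numbers

A mixingale condition limits what distant data reveal about one observation. The next lemma limits what one exploration reveals about any function of the whole population. Negative answers carry information, but only found nodes enter the bound.

**Lemma 2.** *Let an exploration have transcript $\tau$ and found set $R$. For bounded $F$, put $I_j(x)=E|F(\chi^{j,x})-F(\chi)|$. Then*

$$E\big|E[F(\chi)\mid\tau]-EF(\chi)\big|\le2\sum_{j=1}^nE\big[1\{j\in R\}I_j(\chi_j)\big].$$

Summing over explorations gives the basic inequality.

**Theorem 1.** *For any collection of explorations and integrable statistics,*

$$\operatorname{Var}(S_n)\le2\sum_{i=1}^nE[v_i^2Z_i].\tag{2}$$

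*If $|v_i|\le1$, then $\operatorname{Var}(S_n)\le8\sum_jEe_j^2$.*

Under Assumption A it follows that $S_n/n=O_p(n^{-1/2})$. For bounded statistics, $S_n/n\to_p0$ whenever $\sum_jEe_j^2=o(n^2)$. Only expected numbers of neighborhoods enter this condition.

## 4 Central Limit Theory

The first main result says that a Lindeberg condition on the terms of (2) is enough for asymptotic normality.

**Theorem 2.** *Let Assumption A hold. Then $\limsup_n\sigma_n<\infty$. If $\liminf_n\sigma_n>0$, then*

$$\frac{S_n}{\sigma_n\sqrt n}\to_dN(0,1).$$

*In particular, these conclusions hold if the $v_i$ are uniformly bounded and $|R_i|$ and $e_j^2$ are uniformly integrable.*

The proof stops explorations that find too many nodes or receive improbably many negative answers. It then hides nodes with large exposure. By (2), neither change matters asymptotically. What remains is governed by short chains of nodes, and the numbers of such chains have bounded moments although none were assumed.

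Both integrability requirements are needed. If $\lfloor\sqrt n\rfloor$ nodes copy a random sign held by node 1 and all others report zero, then $|R_i|\le2$ and $n^{-1}\sum_je_j^2$ is bounded, but $S_n/\sqrt n$ converges to a random sign. The next example shows that the theorem can fail even when every row and column sum is bounded.

**Example 2.** Each node independently draws a role model uniformly from $\{1,\dots,n\}$ and a fair sign. It is independently declared curious with probability $L/\sqrt n$, where $1\le L\le\sqrt n$. A curious node follows successive role models until a cycle closes, and reports the product of the signs on that cycle. Other nodes report zero. Then

$$e_j\le1+2L,\qquad E|R_i|\le1+2L,\qquad \sigma_n^2\ge cL^2$$

for large $n$ and an absolute constant $c>0$. The standardized sum is not asymptotically normal.

The example attains the bound in Theorem 1 up to a constant for every $L$. With $L=1$ it shows that uniform integrability of $|R_i|$ cannot be replaced by a bounded mean. With $L=\log n$, all moments of $|R_i|$ of order below one are bounded, yet $\sigma_n\to\infty$.

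The example works because an exploration of size $t$ can meet about $t^2$ others. A Euclidean ball of volume $t$ meets only about $t$ others of the same size, and this changes the threshold. Let $\zeta_i\in\mathbb R^d$ now denote the location contained in $\chi_i$, and measure distance in the maximum norm.

**Assumption B.** There are $K<\infty$, $q\in(2,\infty]$ and a nonincreasing function $p:[1,\infty)\to[0,1]$, none depending on $n$, with the following properties.

(i) All locations lie in $[0,2^{k_n})^d$, where $k_n$ is a nonnegative integer and $2^{k_nd}\le Kn$. Every unit cube $B$ satisfies $\sum_jP(\zeta_j\in B)\le K$.

(ii) There are radii $\rho_i\ge1$ such that, for each $r\ge1$, both $1\{\rho_i\le r\}$ and $v_i1\{\rho_i\le r\}$ are functions of $\{(j,\chi_j):\|\zeta_j-\zeta_i\|\le r\}$.

(iii) $E[|v_i|^q\mid\zeta_i]\le K$, read as $|v_i|\le K$ if $q=\infty$. Also $P(\rho_i>r\mid\zeta_i)\le p(r)$, and

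$$\sum_{k\ge0}2^{kd/2}\,p(2^k)^{1-1/q}<\infty.\tag{3}$$

Condition (ii) says that one can tell from the contents of a ball whether they determine $v_i$. This is the usual meaning of a radius of stabilization in stochastic geometry. The radius of Leung and Moon (2026) is defined without this property. For bounded statistics, (3) says that a radius with tail $p$ has a moment of order $d/2$.

**Theorem 3.** *The conclusions of Theorem 2 hold with Assumption B in place of Assumption A.*

The reason is that nodes with large radii cannot cluster much. To be unresolved at one scale, a node must be unresolved at all smaller scales, where distant regions are nearly independent. The number of unresolved nodes in a large cube is therefore controlled by its mean.

**Example 3.** Place $n=2^{k_nd}$ nodes at the integer points of $[0,2^{k_n})^d$. Give them independent fair signs $s_i$ and, independently, iid levels $\kappa_i\in\{0,\dots,k_n\}$. Let $\rho_i=2^{\kappa_i}$, and let $B_i$ be the dyadic cube of side $\rho_i$ that contains $i$.

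(i) Let $p$ be any nonincreasing function that violates (3) with $q=\infty$. Take $P(\kappa_i\ge k)=p(2^k)$ for $1\le k\le k_n$ and $v_i=\operatorname{sgn}(\sum_{j\in B_i}s_j)$. Then $\sigma_n\to\infty$.

(ii) For $q\in(2,\infty]$, let $\beta=1-1/q$ and $\theta=n^{-1/(2\beta)}$. Let $\kappa_i=k_n$ with probability $\theta$ and $\kappa_i=0$ otherwise, and take $v_i=\theta^{-1/q}s_11\{\kappa_i=k_n\}$. Assumption B holds, except for (3), with the critical tail $p(r)=r^{-d/(2\beta)}$. The limit of $S_n/\sqrt n$ is a random sign.

(iii) Choose levels as in (i) with $p(r)=r^{-\alpha}$, where $d/2<\alpha\le d$, and take $v_i=\prod_{j\in B_i}s_j$. Theorem 3 gives a normal limit, although the mean square effect on $S_n$ of flipping one sign diverges.

By (i), condition (3) is exactly the condition on $p$ under which all bounded statistics have variance $O(n)$. By (ii), its exponent is optimal for every $q$.

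## 5 Network Model

Consider undirected links

$$a_{ij}=1\{V_{ij}(s_{ij},\zeta_i,\zeta_j,\epsilon_{ij})>0\},\tag{4}$$

where the $\zeta_i$ again lie in an arbitrary space. The externality $s_{ij}$ is a function of the other links of $i$ and $j$ and of the characteristics of their partners. Examples are popularity and the number of common friends.

Following the classification in Leung (2019) and Leung and Moon (2026), call a link *possible* if its surplus $V_{ij}$ is positive for some value of $s_{ij}$. A possible link is *robust* if its surplus is positive for all values, and *fragile* otherwise. Let $g_{ij}(\zeta_i,\zeta_j)$ and $f_{ij}(\zeta_i,\zeta_j)$ be the conditional probabilities that the link is possible and that it is fragile. The model can be completed in two ways.

**(E) Equilibrium.** The network solves (4) for all pairs, and a solution is assumed to exist. The equations separate across the components of the graph of fragile links. Selection is decentralized. The solution chosen in a component is a function of the possible links that touch it, their shocks and the characteristics of their endpoints.

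**(M) Sequential meetings.** Pairs meet once, at independent uniform times, and apply (4) to the network formed so far. This is a one-round meeting process of the kind studied by Christakis, Fowler, Imbens and Kalyanaraman (2020). The times are coded as additional link shocks.

**Assumption C.** There are constants $K\ge1$ and $0<\lambda<1$ and weights $w_j(\cdot)\ge1$ such that $w_j(\zeta_j)^2$ is uniformly integrable and, for all $j$ and $x$,

$$\sum_{i\ne j}E[g_{ji}(x,\zeta_i)w_i(\zeta_i)]\le Kw_j(x).$$

Under (E), the same inequality also holds with $(f,\lambda)$ in place of $(g,K)$.

With $w\equiv1$, the first inequality bounds the expected number of possible links. The second is a subcriticality condition of the type used by Leung and Moon. Under (M), strategic effects can be arbitrarily strong.

The weights accommodate hubs. Suppose they are iid with a fixed law and $Ew^2<\infty$. Then Assumption C holds if $g_{ij}\le w_iw_j/n$ and $f_{ij}\le\lambda w_iw_j/(nEw^2)$. This allows degree distributions with any power-law exponent above three, for which neighborhood sizes do not have exponential tails.

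**Proposition 1.** *Let Assumption C hold in model (E) or (M), and fix $h$. Let $v_i$ be a function of the realized subnetwork and the characteristics of the $b_i$ nodes within path distance $h$ of $i$. Suppose that either $|v_i|\le K$, or $w\equiv1$ and $|v_i|\le Kb_i^K$. Then Assumption A holds, and Theorem 2 applies.*

The first case covers degree frequencies, average clustering and averages of bounded peer characteristics. The second adds average degrees and counts of connected subgraphs.

## 6 Conclusion

For bounded statistics with endogenous neighborhoods, the critical moment of the neighborhood size is one on general networks and one half for Euclidean balls. In applications, the first condition can be checked by counting paths in expectation.

Some questions remain open. The primitive characteristics are assumed independent, which Kuersteiner (2019) does not require. No rates of convergence or model-free estimators of $\sigma_n$ are given. Finally, Example 2 identifies the critical exponent without geometry, but does not show that every non-integrable tail admits a counterexample.

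## A Appendix

### A.1 Probability Space

Characteristics take values in standard Borel spaces. Exploration rules are measurable, and $1\{x\in A\}$ is jointly measurable in $x$ and the earlier answers. The number of questions is bounded by a constant that may depend on $n$. The sets asked about one node can be taken to be disjoint. Let $H_j$ denote the union of those asked about $j$ so far. Induction over the questions gives two properties.

**(P1)** Given the answers so far, the $\chi_j$ are independent, and an unfound node has law $P_j(\cdot\mid H_j^c)$.

**(P2)** Two configurations that differ only on a set of nodes give the same answers until a node of that set is found in one of them.

By (P2), $v_i(\chi)=v_i(\chi^j)$ for $j\notin U_i$. Also $U_i=\{j:\chi_j\in H_j\text{ or }\chi_j'\in H_j\}$, where the $H_j$ are taken at the end of exploration $i$ on $\chi$.

Three standard results are used.

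- *Efron and Stein (1981).* If $Y$ and $Y_l$ are square integrable functions of $\chi$ and $Y_l$ does not depend on $\chi_l$, then $\operatorname{Var}(Y)\le\sum_lE(Y-Y_l)^2$.
- *Burkholder, Davis and Gundy (1972).* For $Y_j\ge0$ and any filtration, $\|\sum_jE[Y_j\mid\mathcal F_j]\|_4\le4\|\sum_jY_j\|_4$.
- *McLeish (1974).* If a martingale difference array satisfies $E\max_jX_{nj}^2\to0$ and $\sum_jX_{nj}^2\to_ps^2$ for a constant $s$, then $\sum_jX_{nj}\to_dN(0,s^2)$.

### A.2 Proofs for Sections 2 and 3

**Proof of Lemma 1.** Run exploration $i$ on $\chi$. Call a question about $j$ a *hit* if it is the first whose set contains $\chi_j$ or $\chi_j'$, and reveal both values at a hit. The number of hits is $|U_i|$. Before its hit, the two values of a node are conditionally iid. Each hit is therefore a find with conditional probability at least $1/2$. Hence $P(|U_i|\ge4m,|R_i|\le m)$ is at most the probability that a Binomial$(4m,1/2)$ variable is at most $m$. Hoeffding's inequality gives (1).

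By definition, $\sum_iP(j\in U_i\mid\chi_j,\chi_j')\le\bar e_j$. For any events $\Omega_i$ and any $L\ge0$, it follows that

$$\sum_iE[Z_i1_{\Omega_i}]\le L\sum_iE[|U_i|1_{\Omega_i}]+\sum_jE[\bar e_j^21\{\bar e_j>L\}].\tag{A.1}$$

Taking $L=0$ gives $\sum_iEZ_i\le4\sum_jEe_j^2$. If $|R_i|$ is uniformly integrable, so is $|U_i|$, by summing (1) over large $m$. If $e_j^2$ is also uniformly integrable, then (A.1) shows that $Z_i$ is. Conversely, $|R_i|\le Z_i$ and

$$\sum_jE[e_j^21\{e_j>L\}]=\sum_iE\sum_{j\in R_i}e_j1\{e_j>L\}\le\sum_iE[Z_i1\{Z_i>L\}].\qquad\blacksquare$$

**Proof of Lemma 2.** After $t$ questions, define $\chi^{(t)}_j=\chi_j'$ if $H_j$ contains $\chi_j$ or $\chi_j'$, and $\chi_j^{(t)}=\chi_j$ otherwise. Given the first $t$ answers, $\chi^{(t)}$ has law $\bigotimes_jP_j$. Indeed, its coordinates are independent by (P1). A found node receives $\chi_j'$. An unfound node receives $\chi_j'$ when that value lies in $H_j$, and a draw from $P_j(\cdot\mid H_j^c)$ otherwise.

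The final hybrid $\chi^*$ is thus a copy of $\chi$ independent of $\tau$. The left side of the lemma is at most $E|F(\chi)-F(\chi^*)|$.

Suppose question $t+1$ is $(j,A)$, and write $H$ for the current $H_j$. The hybrid changes only if $\chi_j'\notin H$ and one of $\chi_j,\chi_j'$ lies in $A$. Coordinate $j$ then moves from $\chi_j$ to $\chi_j'$. Put $\phi(x,y)=E|F(\chi^{j,x})-F(\chi^{j,y})|$. Given the first $t$ answers, the mean of $|F(\chi^{(t+1)})-F(\chi^{(t)})|$ is

$$\frac1{P_j(H^c)}\int_{H^c}\int_{H^c}1\{x\in A\text{ or }y\in A\}\,\phi(x,y)\,P_j(dy)P_j(dx)\le\frac2{P_j(H^c)}\int_AI_j\,dP_j .$$

The right side is the conditional mean of $2\cdot1\{\chi_j\in A\}I_j(\chi_j)$. Summing over $t$ proves the lemma, since $\chi^{(0)}=\chi$ and each node of $R$ is found once. ∎

**Proof of Theorem 1.** Assume that the right side of (2) is finite. For $t>0$ put

$$F_t=\sum_i\operatorname{sgn}(v_i)1\{|v_i|>t\},$$

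so that $\sum_iv_i=\int_0^\infty F_t\,dt$. The $i$th term of $F_s$ is a function of $\tau_i$ bounded by one. Applying Lemma 2 to $F_t$ for each $i$ and summing gives

$$|\operatorname{Cov}(F_s,F_t)|\le2\sum_jE\big[e_j|F_t(\chi)-F_t(\chi^j)|\big]=\sum_jE\big[\bar e_j|F_t(\chi)-F_t(\chi^j)|\big].$$

Now

$$|F_t(\chi)-F_t(\chi^j)|\le\sum_i1\{j\in U_i\}\big(1\{|v_i(\chi)|>t\}+1\{|v_i(\chi^j)|>t\}\big).$$

Both $\bar e_j$ and the event $\{j\in U_i\}$ are unchanged when $\chi_j$ and $\chi_j'$ are swapped. Hence $|\operatorname{Cov}(F_s,F_t)|\le2\sum_iE[Z_i1\{|v_i|>t\}]$, and

$$\operatorname{Var}(S_n)=2\int_0^\infty\!\!\int_0^t\operatorname{Cov}(F_s,F_t)\,ds\,dt\le4\sum_iE\Big[Z_i\int_0^{|v_i|}t\,dt\Big].$$

This is (2). The last claim follows from Lemma 1. ∎

### A.3 Results and Proofs for Section 4

Say that a sequence $Y_n$ has *property G* if $\limsup_n\operatorname{Var}(Y_n)/n<\infty$ and, for every $t$,

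$$E\exp\big(\mathrm it(Y_n-EY_n)/\sqrt n\big)-\exp\big(-t^2\operatorname{Var}(Y_n)/2n\big)\to0 .$$

By a subsequence argument, it suffices in Theorems 2 and 3 to prove that $S_n$ has property G. Both terms in the display are Lipschitz in $(Y_n-EY_n)/\sqrt n$ for the $L_2$ norm. Consequently $Y_n$ has property G if $\limsup_n\operatorname{Var}(Y_n-Y_n')/n$ can be made arbitrarily small with sequences $Y_n'$ that have it.

Fix an integer $m\ge2$ and a number $L\ge1$, and put $\eta=m^{-2m}$. At any stage of an exploration, let $G_j$ be the union of the sets to which $j$ has answered no, and let

$$\pi=\prod_j\big(1-P_j(G_j)\big).$$

The *capped* exploration of $i$ halts with output zero as soon as $m$ nodes have been found or $\pi<\eta$. If neither happens, its output is $v_i1\{|v_i|\le m\}$. Denote the output by $\hat v_i$.

Call $j$ *heavy* if $e_j(\chi_j)>L$. For $T\subseteq N=\{1,\dots,n\}$, let $v_i(T)$ be the capped output when heavy nodes and nodes outside $T$ answer no to every question. This is well defined, because any list of answers with $\pi>0$ is the truthful list for some configuration. The variable $v_i(T)$ depends only on $\chi_T$.

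A *chain* is a sequence $c=(j_1,\dots,j_r)$ of distinct nodes with $1\le r\le m$. It is *active* if the run that defines $v_{j_1}(\{j_1,\dots,j_r\})$ finds these nodes in this order. Activity depends only on $\chi_c$, and initial segments of active chains are active. The nodes found in the run that defines any $v_i(T)$, if there are any, form an active chain starting at $i$.

**Lemma A.1.** *(i) For every $j$ and $x$,*

$$\sum_{c\text{ ending at }j}P(c\text{ active}\mid\chi_j=x)\le\min\{e_j(x),L\}/\eta .$$

*(ii) Let $Q_l$ count the ordered pairs $(c,c')$ of active chains with $l\in c$ and $c\cap c'\ne\emptyset$. Then $EQ_l^4$ is bounded by a constant depending only on $m$ and $L$.*

**Proof.** Let $\Omega_c$ be the event that the first $r$ nodes found by the original exploration of $j_1$ are $j_1,\dots,j_r$. Fix a value of $\chi_c$ for which $c$ is active, and consider the sets $G_l$ at the moment $j_r$ is found. At that moment $\pi\ge\eta$. If $\chi_l\notin G_l$ for all $l\notin c$, the original exploration follows the same run. Therefore

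$$P(\Omega_c\mid\chi_c)\ge\eta\,1\{c\text{ active}\}.\tag{A.2}$$

For chains from $i$ to $j$, the events $\Omega_c$ are disjoint and imply $j\in R_i$. Active chains contain no heavy node. This proves (i).

The events $\Omega_{(c,l)}$ are disjoint as $l$ varies, so (A.2) also gives

$$\sum_{l\notin c}P\big((c,l)\text{ active}\mid\chi_c\big)\le1/\eta.\tag{A.3}$$

Fix a nonempty set of nodes $J$ and condition on $\chi_J$. Cut each chain that meets $J$ at its first node in $J$. By (i), the expected number of such active initial segments is at most $|J|L/\eta$. Each further node either lies in $J$, which leaves at most $|J|$ choices, or is new, in which case (A.3) applies. The conditional expected number of active chains that meet $J$ is thus at most

$$\Lambda(|J|)=m|J|(L/\eta)(|J|+1/\eta)^m .$$

Finally, $Q_l^4$ is at most the number of 8-tuples of active chains in which each chain meets the union $J$ of $\{l\}$ and the preceding chains. The activity of the preceding chains is determined by $\chi_J$, and $|J|\le8m$. Summing over the chains from last to first gives $EQ_l^4\le\Lambda(8m)^8$. ∎

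**Proof of Theorem 2.** *Step 1: capping.* By (P1), the conditional probability of an uninterrupted run of negative answers equals the factor by which that run reduces $\pi$. If $|R_i|<m$ and $\pi$ falls below $\eta$, one of at most $m$ runs has a factor below $\eta^{1/m}=m^{-2}$. This event has probability at most $1/m$. Hence $v_i-\hat v_i=v_i1_{\Omega_i}$ for an event $\Omega_i$ determined by $\tau_i$, with

$$P(\Omega_i)\le P(|R_i|\ge m)+P(|v_i|>m)+1/m .$$

Assumption A and Theorem 1 now give

$$\lim_{m\to\infty}\limsup_n\ n^{-1}\operatorname{Var}\Big(\sum_i(v_i-\hat v_i)\Big)\le\lim_{m\to\infty}\limsup_n\ \frac2n\sum_iE[v_i^2Z_i1_{\Omega_i}]=0 .$$

*Step 2: hiding heavy nodes.* Fix $m$. The run that defines $v_i(N)$ is itself an exploration, in which each set $A$ is replaced by $A\cap\{x:e_j(x)\le L\}$. Perform it after the capped exploration, skipping questions about nodes already found. The combined transcript determines $\hat v_i-v_i(N)$.

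The combined exploration finds at most $2m$ nodes. By Lemma A.1(i), the exposures of this family are at most $(1+1/\eta)e_j(x)$. Neither bound depends on $L$. By (1) and (A.1), the corresponding array $\tilde Z_i$ is uniformly integrable, uniformly in $L$.

The difference $\hat v_i-v_i(N)$ is bounded by $2m$. It vanishes unless $R_i$ contains a heavy node, and in that case $Z_i>L$. Theorem 1 gives

$$\limsup_n\ n^{-1}\operatorname{Var}\Big(\sum_i(\hat v_i-v_i(N))\Big)\le\limsup_n\ \frac{8m^2}n\sum_iE[\tilde Z_i1\{Z_i>L\}],$$

which tends to zero as $L\to\infty$.

*Step 3: normality for fixed $m$ and $L$.* Put $F(T)=\sum_iv_i(T)$ and $\Delta_jF(T)=F(T)-F(T\setminus\{j\})$. Omit the argument when $T=N$. In this step, constants $C$ depend only on $m$ and $L$.

If $\Delta_jv_i(T)\ne0$, some active chain starts at $i$ and contains $j$. If $\Delta_j\Delta_lv_i\ne0$, this holds for both $j$ and $l$, and the two chains share the node $i$. Therefore

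$$|\Delta_lF|\le2mQ_l,\qquad\sum_{j\ne l}|\Delta_j\Delta_lF|\le4m^2Q_l.\tag{A.4}$$

Let $\mathcal F_j=\sigma(\chi_1,\dots,\chi_j)$ and $\Pi_j=E[\cdot\mid\mathcal F_j]-E[\cdot\mid\mathcal F_{j-1}]$. The operator $\Pi_j$ annihilates functions that do not depend on $\chi_j$. So $F-EF=\sum_jD_j$ with $D_j=\Pi_j\Delta_jF$. By (A.4) and Lemma A.1(ii), $\|D_j\|_4\le C$, and hence $\|\max_j|D_j|\|_4\le Cn^{1/4}$.

The variables $D_j^l=\Pi_jF(N\setminus\{l\})$ do not depend on $\chi_l$. One has $D_l^l=0$, and $D_j-D_j^l=\Pi_j\Delta_j\Delta_lF$ for $j\ne l$. Put $\Gamma_l=\sum_j|D_j-D_j^l|$. The inequality of Burkholder, Davis and Gundy and (A.4) give $\|\Gamma_l\|_4\le C$. Since

$$\Big|\sum_jD_j^2-\sum_j(D_j^l)^2\Big|\le2\Gamma_l\max_j|D_j|+\Gamma_l^2,$$

the Efron–Stein inequality yields $\operatorname{Var}(\sum_jD_j^2)\le Cn^{3/2}$.

It follows that $n^{-1}\sum_jD_j^2-n^{-1}\operatorname{Var}(F)\to_p0$, that $n^{-1}\operatorname{Var}(F)\le C$, and that $n^{-1}E\max_jD_j^2\to0$. McLeish's theorem, applied along subsequences on which $n^{-1}\operatorname{Var}(F)$ converges, shows that $F$ has property G. Steps 1 and 2 transfer the property to $S_n$. ∎

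The proof of Theorem 3 must allow for dependence between disjoint regions, since a node that lies in one region is absent from the others.

**Lemma A.2.** *Let $B$ range over finitely many disjoint Borel sets, and let $f_B$ be a function of $\{(j,\chi_j):\zeta_j\in B\}$. Then $\operatorname{Var}(\sum_Bf_B)\le4\sum_B\operatorname{Var}(f_B)$. If $f_B\ge0$ and $s\ge1$, then*

$$\Big\|\sum_Bf_B\Big\|_s\le C_s\Big[\sum_BEf_B+\Big(\sum_BEf_B^s\Big)^{1/s}\Big].$$

**Proof.** The main step is to show that, for bounded $f_B$,

$$E\exp\Big(\sum_Bf_B\Big)\le\prod_B\big(E\exp(4f_B)\big)^{1/4}.\tag{A.5}$$

This is an inequality of the type in Carlen, Lieb and Loss (2006). The proof uses the entropy duality of Carlen and Cordero-Erausquin (2009).

First take a single node with law $P$. Let $\nu$ have density $\psi$ proportional to $\exp(\sum_Bf_B)$ with respect to $P$. Its relative entropy is $\mathcal E=\int\varphi(\psi)\,dP$, where $\varphi(u)=u\log u-u+1$ satisfies $0\le\varphi(u)\le(u-1)^2$.

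Let $\mathcal E_B\le\mathcal E$ be the relative entropy after all values located outside $B$ are merged into one point. Write $p_B$ and $\nu_B$ for the probabilities of being located in $B$. If $p_B\le1/2$, then

$$\mathcal E_B=\int_{\zeta\in B}\varphi(\psi)\,dP+(1-p_B)\,\varphi\Big(\frac{1-\nu_B}{1-p_B}\Big)\le\int_{\zeta\in B}\varphi(\psi)\,dP+2(\nu_B-p_B)^2 .$$

Let $\delta$ be the total variation distance between $\nu$ and $P$. Pinsker's inequality gives $\sum_B(\nu_B-p_B)^2\le2\delta^2\le\mathcal E$. At most one set has $p_B>1/2$, so $\sum_B\mathcal E_B\le4\mathcal E$. The variational formula for entropy then gives

$$\log E\exp\Big(\sum_Bf_B\Big)=\sum_B\int f_B\,d\nu-\mathcal E\le\frac14\sum_B\Big(\int4f_B\,d\nu-\mathcal E_B\Big)\le\frac14\sum_B\log E\exp(4f_B).$$

For $n$ nodes, apply this to $\chi_n$ with the others fixed. Each $\frac14\log E[\exp(4f_B)\mid\chi_1,\dots,\chi_{n-1}]$ is a function of the remaining nodes in $B$. Induction proves (A.5).

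Replace $f_B$ by $uf_B$ and expand the logarithm of (A.5) to second order at $u=0$. This gives the variance bound, which extends to square integrable $f_B$ by truncation.

The last claim follows by the truncation of Fuk and Nagaev (1971). Let $\mu=\sum_BEf_B>0$, $t>\mu$ and $y=t/(8s)$. By (A.5) and convexity, for $u>0$,

$$E\exp\Big(u\sum_B\min(f_B,y)\Big)\le\exp\big(\mu(\exp(4uy)-1)/4y\big).$$

Choose $\exp(4uy)=t/\mu$ and apply Markov's inequality to obtain

$$P\Big(\sum_Bf_B>t\Big)\le\sum_BP\big(f_B>t/(8s)\big)+(3\mu/t)^{2s}.$$

Integration against $st^{s-1}dt$ completes the proof. ∎

**Proof of Theorem 3.** A ball of radius $2^{k_n}$ around any node contains all nodes, so one may assume $\rho_i\le2^{k_n}$. Set $p(1/2)=1$ and $\beta=1-1/q$. Choose $s\ge 2$ with $\beta/s+1/q<1/2$. For a dyadic cube $B$ of side $2^k$, $0\le k\le k_n$, define

$$f_B=\sum_{i:\zeta_i\in B}v_i1\{2^{k-1}<\rho_i\le2^k\},\qquad M_B=\#\{i:\zeta_i\in B,\ \rho_i>2^{k-1}\}.$$

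Both are functions of the nodes in the concentric cube $3B$. The cubes of one size split into $3^d$ classes within which the sets $3B$ are disjoint. Lemma A.2 applies to each class.

Let $Y_k$ be the sum of the $f_B$ over cubes of side $2^k$, so that $\sum_iv_i=\sum_kY_k$. Let $m_k$ be the maximum of $\|M_B\|_s$ over these cubes. Hölder's inequality, used twice, gives

$$|f_B|\le M_B^\beta\Big(\sum_{i:\zeta_i\in B}|v_i|^q\Big)^{1/q},\qquad\|f_B\|_2\le Cm_k^\beta2^{kd/q}.\tag{A.6}$$

There are at most $Kn2^{-kd}$ such cubes. Lemma A.2 therefore gives

$$\big(\operatorname{Var}(Y_k)/n\big)^{1/2}\le Cz_k,\qquad z_k=m_k^\beta\,2^{kd(1/q-1/2)}.$$

If $B$ has side $2^{k+l}$, then $M_B\le\sum_{B'}M_{B'}$, where $B'$ ranges over its $2^{ld}$ subcubes of side $2^k$. Since $EM_{B'}\le K2^{kd}p(2^{k-1})$, Lemma A.2 yields

$$m_{k+l}\le C\big[2^{(k+l)d}p(2^{k-1})+2^{ld/s}m_k\big],$$

with $C$ independent of $k$, $l$ and $n$. Raising this to the power $\beta\le1$ gives

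$$z_{k+l}\le C2^{(k+l)d/2}p(2^{k-1})^\beta+C2^{ld(\beta/s+1/q-1/2)}z_k .$$

Fix $l$ so large that the coefficient of $z_k$ is at most $1/2$. For $k<l$, the $z_k$ are bounded uniformly in $n$, because the number of nodes in a fixed cube is a sum of independent indicators with bounded mean. By (3), the recursion bounds $z_k$ by a summable sequence that does not depend on $n$. Hence

$$\lim_{k_0\to\infty}\sup_n\ n^{-1}\operatorname{Var}\Big(\sum_{k>k_0}Y_k\Big)=0 .$$

Fix $k_0$. For $k\le k_0$, apply (A.6) to $v_i1\{|v_i|>L\}$, with $M_B$ replaced by the number of nodes in $B$ that have $|v_i|>L$. As $L\to\infty$, this count tends to zero in $L_1$, uniformly in $B$ and $n$. It is bounded in $L_{2s}$, so it also tends to zero in $L_s$. The contribution of these terms is therefore negligible.

What remains is $\sum_iv_i1\{|v_i|\le L,\rho_i\le2^{k_0}\}$. Its $i$th term is determined by finding $i$ and then all nodes within distance $2^{k_0}$. By Assumption B(i), these explorations have bounded exposures and bounded $E|R_i|^2$. The proof of Theorem 2 shows that this sum has property G. Hence so does $S_n$. ∎

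### A.4 Proofs for Section 5

**Proof of Proposition 1.** Paths and expansions refer to the graph of possible links, and paths are self-avoiding. Under (E), call a path *admissible* if it has at most $h+1$ robust links. Under (M), call a path of length $\ell$ admissible if the meeting times of its links in positions $h+1,\dots,\ell-1$ are decreasing.

Under (E), expand every node that can be reached from $i$ using at most $h$ robust links. This reveals the fragile component of each node within distance $h$, together with all possible links that touch it. It therefore determines $v_i$.

Under (M), a link depends only on earlier links at its endpoints. It suffices to expand every node reached by at most $h$ arbitrary links followed by links with decreasing times. In both cases, erasing loops shows that each $j\in R_i$ is the end of an admissible path from $i$.

Apply Assumption C along a path, starting from the far end and using $w\ge1$. Given $\chi_j$, the expected number of admissible paths of length $\ell$ that start at $j$ is at most $\gamma_\ell w_j(\zeta_j)$. The same bound holds for those that end at $j$. Here

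$$\gamma_\ell=\sum_{a\le\min(h+1,\ell)}\binom\ell aK^a\lambda^{\ell-a}\ \text{ under (E)},\qquad\gamma_\ell=\frac{K^\ell}{\max(\ell-h-1,0)!}\ \text{ under (M)}.$$

Both sequences decay at least exponentially. Thus $e_j\le w_j(\zeta_j)\sum_\ell\gamma_\ell$, and $e_j^2$ is uniformly integrable.

Next, $|R_i|\le\sum_\ell N_{i\ell}$, where $N_{i\ell}$ counts admissible paths of length $\ell$ from $i$. Since $EN_{i\ell}\le\gamma_\ell Ew_i$, it suffices to prove uniform integrability of $N_{i\ell}$ for fixed $\ell$.

Consider first the paths that contain a node $j$ with $w_j>L$. Split such a path at $j$ into two paths, which are conditionally independent given $\zeta_j$. The expected number of these paths, summed over $i$, is at most

$$(\ell+1)K^\ell\sum_jE[w_j^21\{w_j>L\}].$$

After division by $n$, this is small for large $L$.

The number of remaining paths from $i$ has second moment at most $(KL)^\ell(\ell+1+KL)^\ell$. Indeed, given a first path, each step of a second path goes either to one of its $\ell+1$ nodes or to a new node. The expected number of choices of a new node is at most $KL$. So $|R_i|$ is uniformly integrable, and Lemma 1 settles the bounded case.

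Now let $w\equiv1$. Given $r$ nodes of $R_i$, take an admissible path to each. From each path keep only the part after its last visit to $i$ or to the parts already kept. These segments are admissible, and apart from their starting points they use new nodes. Therefore

$$E|R_i|^r\le\sum_{\ell_1,\dots,\ell_r\ge0}(1+\ell_1+\dots+\ell_r)^r\,\gamma_{\ell_1}\cdots\gamma_{\ell_r}<\infty .$$

By (1), all moments of $|U_i|$ are bounded as well. Since $Z_i\le C|U_i|$ and $b_i\le|R_i|$, Assumption A follows. ∎

### A.5 Proofs for Examples

**Proof of Example 2.** Let $O_i$ be the set of nodes visited by following role models from $i$, including $i$. Then $P(|O_i|>k)=\prod_{a=1}^k(1-a/n)$. This gives $E|O_i|\le1+2\sqrt n$ and $P(|O_i|\ge\sqrt n)\ge1/2-o(1)$. The event $j\in O_i$ does not depend on $\chi_j$. The bounds on $e_j$ and $E|R_i|$ follow by symmetry. For $\alpha<1$, one also has $E|R_i|^\alpha\le1+Ln^{-1/2}(3\sqrt n)^\alpha$.

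Condition on $O_1$, with $\ell=|O_1|\ge\sqrt n$ and $2\notin O_1$. At each of its first $\ell$ steps, the path from node 2 is at least as likely to enter $O_1$ as to close on itself. One of these events occurs within $\ell$ steps with probability at least $1-\exp(-1)$. Two nodes therefore reach the same cycle with probability bounded away from zero.

Distinct cycles have independent fair signs. It follows that $Ev_i=0$ and $\operatorname{Var}(S_n)\ge cL^2n$. But $|S_n|$ is at most the number of curious nodes, which is below $2L\sqrt n$ with probability tending to one. The standardized sum is then bounded by $2/\sqrt c$, which excludes a normal limit. ∎

**Proof of Example 3.** (i) For $2^{k-1}\le r<2^k$, one has $P(\rho_i>r)\le p(2^k)\le p(r)$. A sum of $t$ fair signs has mean absolute value at least $\sqrt{t/3}$. Hence $\operatorname{Cov}(v_i,\sum_js_j)\ge E\rho_1^{d/2}/\sqrt3$. The Cauchy–Schwarz inequality gives

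$$\sqrt3\,\sigma_n\ge E\rho_1^{d/2}\ge(1-2^{-d/2})\sum_{k=1}^{k_n}2^{kd/2}p(2^k)\to\infty .$$

(ii) The moment bound holds with $K=1$, and $P(\rho_i>r)\le\theta\le r^{-d/(2\beta)}$ for $1\le r<2^{k_n}$. Since $\beta>1/2$, one has $n\theta\to\infty$. Thus $S_n/\sqrt n=s_1\#\{i:\kappa_i=k_n\}/(n\theta)$ differs from $s_1$ by a term that tends to zero in $L_2$.

(iii) Given the levels, the $v_i$ have mean zero, variance one and nonnegative correlations. So $\sigma_n\ge1$, and (3) holds because $\alpha>d/2$. Flipping $s_j$ changes $S_n$ by $-2\sum_iv_i1\{j\in B_i\}$. The mean square of this change is at least $4\sum_iP(j\in B_i)=4E\rho_1^d$, which diverges because $\alpha\le d$. ∎
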